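# The Norm as a Derivative: A Short Proof of Deterministic Equivalence for Norm-based Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared norm of the random features ridge estimator can replace the parameter count as a measure of capacity. Wang, Chen, Rosasco and Liu gave deterministic equivalents for its bias and variance parts, using several two-resolvent formulas from random matrix theory. We prove their theorem from one leave-one-out estimate for one scalar, the minimum value of the ridge objective. The proof works directly in infinite dimension under their concentration assumption, allows every square-integrable target, and quotes no deterministic equivalent. It also gives a convergence rate in probability for both parts.

## 1 Introduction

The shape of a learning curve depends on how capacity is measured. For random features models (RFMs), Wang, Chen, Rosasco and Liu [1] describe the test risk as a function of the estimator's norm. Their description rests on a deterministic equivalent for that norm [1, Theorem 3.1].

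Their proof combines four trace equivalents of Bach [2], three of them involving two resolvents, with two corollaries of these. Bach's results concern matrices with independent entries and proportional dimensions. To reach infinite-dimensional features with dependent coordinates, [1] also appeals to the dimension-free theory of [4, 5].

These tools were built for the test risk, which has a population covariance between two resolvents. The squared norm is a simpler object: it is the derivative of the optimal ridge objective with respect to the ridge parameter. This raises a question:

> *Is an estimate for the optimal value enough to prove the whole theorem?*

We show that it is, provided the estimate is differentiated along with the value.

### 1.1 Contributions and findings

| Result | Model | Growth of $n,p$ | Conclusion |
|---|---|---|---|
| Theorem 3.1(a) | Any fixed spectrum and target | $n=O(p)$ | Equivalents of [1] hold |
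| Theorem 3.1(b) | May vary with $n,p$ | Explicit condition | Convergence rates |
| Proposition 4.1 | Fixed, with doubling tails | Arbitrary | Equivalents of [1] hold |
| Proposition 4.2 | Gaussian examples | Outside these conditions | Equivalence can fail |

- **One functional suffices.** Lemma B.2 estimates the optimal value of linear ridge regression and its derivative. Every other quantity we need follows by changing the target and summing over a basis.
- **Both layers use the same statement.** We apply the resulting Proposition B.3 once to the features and once to the data. The equivalents appear as sums of positive terms, so relative errors pass from one layer to the next.
- **The asymptotic regime is explicit.** The statement in [1] leaves the joint growth of $n,p$ unspecified, while the results it quotes from [2] assume proportional growth. We cover that regime and more, and show that some restriction is necessary.

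The complete proof of the theorem is in Appendices A–C. It uses only textbook probability inequalities.

**Notations.** We write $u\sim v$ if $u/v\to1$ in probability. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random scalar or vector, $\|Y\|_k=(\mathbb E\|Y\|^k)^{1/k}$, and $\operatorname{sd}$ denotes standard deviation. Constants $c,C$ depend only on the constant $C_*$ of Assumption 1 and may change from line to line.

### 1.2 Related work

**Deterministic equivalents.** Dimension-free equivalents were developed in [3, 4] and extended to RFMs in [5, 6]. Treating the two layers one at a time follows [1, 2, 5]. For data on the sphere, the asymptotic norm of the estimator was computed in [7, 8].

**Proof techniques.** Differentiating a resolvent equivalent in the ridge parameter is a standard device [9, 10]. A recent quantitative version for proportional dimensions is in [11]. Leave-one-out arguments under concentration of quadratic forms, and effective parameters defined by an expectation, appear in [12, 13]. Lemma B.1 uses the small-ball method of [14], and the first bound in (B.6) plays the role of the Ward identity in local laws.

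Our contribution is the reduction to the optimal value. We also give an error bound for its derivative that remains useful when the derivative is far smaller than the value.

## 2 Preliminaries

We use the setting of [1]. The feature map is $\varphi(x,w)=\sum_k\xi_k\psi_k(x)\phi_k(w)$, with orthonormal systems $(\psi_k)$ and $(\phi_k)$ and with $\xi_1\ge\xi_2\ge\dots>0$. The operator $\Lambda=\operatorname{diag}(\xi_k^2)$ has finite trace, and its dimension may be finite or infinite.

Let $G$ have $n$ i.i.d. rows $(\psi_k(x_i))_k$. Independently, let $D$ have $p$ i.i.d. rows $(\phi_k(w_j))_k$. Put $F=D\Lambda^{1/2}$ and $Z=GF^\top/\sqrt p$. The labels are $G\theta_*$ plus independent centered noise of variance $\sigma^2>0$, where $0\ne\theta_*\in\ell^2$.

For $\lambda>0$, the squared norm of the ridge estimator, averaged over the noise, is $\mathcal N=\mathcal B+\mathcal V$, since the cross term has mean zero. Here
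$$
\mathcal B=\|(Z^\top Z+\lambda)^{-1}Z^\top G\theta_*\|^2,\qquad
\mathcal V=\sigma^2\operatorname{Tr}\big[Z^\top Z(Z^\top Z+\lambda)^{-2}\big].
$$

For a positive semidefinite (PSD) trace-class operator $\Sigma$, a vector $\theta$ and $\kappa>0$, define
$$
\begin{aligned}
d&=\operatorname{Tr}\Sigma(\Sigma+\kappa)^{-1},&
\delta&=-\kappa\,\partial_\kappa d=\kappa\operatorname{Tr}\Sigma(\Sigma+\kappa)^{-2},\\
q&=\kappa\langle\theta,(\Sigma+\kappa)^{-1}\theta\rangle,&
s&=\kappa\,\partial_\kappa q=\kappa\langle\theta,\Sigma(\Sigma+\kappa)^{-2}\theta\rangle .
\end{aligned}\tag{1}
$$
These are unchanged when $\Sigma$ and $\kappa$ are scaled together. Outside Appendix B they are evaluated at $(\Lambda,\theta_*,\nu_2)$, where $\nu_1,\nu_2>0$ solve the self-consistent equations
$$
\mu_1:=\frac{\lambda}{\nu_1}=n-d,\qquad \mu_2:=\frac{p\nu_1}{\nu_2}=p-d.\tag{2}
$$
With $d_2=\operatorname{Tr}\Lambda^2(\Lambda+\nu_2)^{-2}=d-\delta$, set
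$$
\Upsilon=\frac pn\left[\Big(1-\frac{\nu_1}{\nu_2}\Big)^2+\Big(\frac{\nu_1}{\nu_2}\Big)^2\frac{d_2}{p-d_2}\right],\qquad
\chi=\frac{\operatorname{Tr}\Lambda(\Lambda+\nu_2)^{-2}}{p-d_2}.
$$

## 3 Deterministic equivalents for the norm

**Assumption 1 (Concentration of the eigenfunctions [1, 5]).** For each row $g$ of $G$ or $D$, each nonzero PSD trace-class $B$ and each $t\ge0$,
$$
\mathbb P\big(|g^\top Bg-\operatorname{Tr}B|\ge t\|B\|_F\big)\le C_*e^{-t/C_*}.
$$

In [1] this is written for $B=\Lambda^{1/2}A\Lambda^{1/2}$. The two forms are equivalent, because such operators include all finitely supported PSD matrices, which are dense in trace norm.

To state rates, let $\sigma_k(\Sigma)$ be the $k$-th largest eigenvalue of $\Sigma$, and let $c_*\in(0,1)$ be the constant fixed in Appendix A. Define
$$
\tau_m(\Sigma)=\sum_{k>c_*m}\sigma_k(\Sigma)+e^{-\sqrt m}\operatorname{Tr}\Sigma,\qquad
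\rho=1+\frac{\tau_n(\Lambda)}{\lambda}+\frac{n\,\tau_p(\Lambda)}{p\lambda},\qquad
\zeta=\frac{q}{\delta q+ns}.
$$
In particular, $\rho\le1+2(1+n/p)\operatorname{Tr}\Lambda/\lambda$.

**Theorem 3.1 (Deterministic equivalence of the norm).** *Under Assumption 1, let*
$$
\begin{aligned}
\mathsf B&=\frac{p\langle\theta_*,\Lambda(\Lambda+\nu_2)^{-2}\theta_*\rangle}{p-d_2}
+\frac{p\chi}{n}\cdot\frac{\nu_2^2\big[\langle\theta_*,(\Lambda+\nu_2)^{-2}\theta_*\rangle+\chi\langle\theta_*,\Lambda(\Lambda+\nu_2)^{-2}\theta_*\rangle\big]}{1-\Upsilon},\\
\mathsf V&=\frac{\sigma^2p\chi}{n(1-\Upsilon)}.
\end{aligned}
$$

*(a) Fix any $\Lambda,\theta_*,\lambda$, and let $n,p\to\infty$ with $n=O(p)$. This includes $p/n\to\gamma$ for every $\gamma\in(0,\infty]$. Then*
$$
\mathcal B\sim\mathsf B,\qquad \mathcal V\sim\mathsf V,\qquad \mathcal N\sim\mathsf B+\mathsf V.
$$

*(b) Let the model and $\lambda$ vary with $n,p$, keeping $C_*$ fixed. There is $C_1=C_1(C_*)$ such that, if $\epsilon:=\rho^{C_1}(n^{-1/2}+p^{-1/2})\to0$, then*
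$$
\frac{\mathcal V}{\mathsf V}=1+O_{\mathbb P}(\epsilon),\qquad
\frac{\mathcal B}{\mathsf B}=1+O_{\mathbb P}\big(\epsilon+\rho^{C_1}(\sqrt\zeta+\zeta)\big).
$$

**Remark.** The formulas are those of [1, Theorem 3.1]. The proof, in Appendix C, produces them in the shorter form
$$
\lambda\mathsf V=\sigma^2h_1h_2\,\delta,\qquad
\lambda\mathsf B=h_1h_2(\delta q+\mu_1s),\qquad
h_2=\frac{\mu_2}{\mu_2+\delta},\quad h_1=\frac{\mu_1}{\mu_1+h_2\delta}.\tag{3}
$$
Each layer contributes one chain-rule factor $h_i$.

## 4 Characterization of the asymptotic regime

Part (b) gives the rate $n^{-1/2}+p^{-1/2}$ for both terms in two standard settings. The bounds on $\nu_2$ used here are in (C.2).

- **Proportional dimensions, as in [2].** Suppose $p\asymp n$ and $\Lambda$ has dimension of order $n$, with spectrum in a fixed compact subset of $(0,\infty)$. A fixed ridge in the normalization of [2] means $\lambda\asymp n$. Then $\rho=O(1)$, $\nu_2\asymp1$ and $\zeta\le1/\delta=O(1/n)$ for every target.
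- **Power laws, as in [1, 5].** Suppose $\xi_k^2=k^{-\alpha}$ and $\theta_{*,k}^2=k^{-1-2\alpha r}$, with $\alpha>1$, $r>0$ and $n\min(n,p)^{-\alpha}\le\lambda\le n$. Then $\rho=O(1)$, $\nu_2=O(1)$ and $q\asymp s$, so $\zeta=O(1/n)$.

For a fixed power-law model no growth condition is needed, but in general one is. Both facts are proved in Appendix D, and neither is used for Theorem 3.1.

**Proposition 4.1 (Arbitrary growth).** *Let $T(x)=\sum_{k>x}\xi_k^2$. Suppose that $T(x)\le K\,T(2x)$ for some $K$ and all $x\ge0$, as holds for power laws. Then Theorem 3.1(a) holds whenever $n,p\to\infty$.*

**Proposition 4.2 (Some restriction is necessary).** *Let $G$ and $D$ have independent standard Gaussian entries, and fix $\lambda>0$.*

*(a) For $\xi_k^2=2^{-k}$, there is a sequence $n,p\to\infty$ along which $\mathcal V$ has no deterministic equivalent.*

*(b) There are varying models with $n=p$ and $\rho=O(1)$ in which $\mathcal B$ has no deterministic equivalent.*

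## 5 Conclusion and future work

The deterministic equivalent of the norm follows from one estimate for the optimal ridge objective, applied to each layer. Our rates hold in probability, and we have not optimized the power of $\rho$. Polynomial tail bounds and the interpolator at $\lambda=0$ are natural next cases for the method and are not treated here.

## Appendix A. Preliminaries and background

**Moments.** A row $g$ satisfies $\mathbb E\,gg^\top=I$. Integrating Assumption 1 gives, for PSD trace-class $B$ and Hilbert–Schmidt $A$,
$$
\|g^\top Bg-\operatorname{Tr}B\|_k\le C_k\|B\|_F,\qquad \|Ag\|_k\le C_k\|A\|_F.\tag{A.1}
$$
We also use these bounds conditionally, for operators independent of $g$.

Let $f(t)=\min(|t|,1)$. By (A.1) and the Paley–Zygmund inequality, $\mathbb E f(\langle g,u\rangle)\ge c_0>0$ for all unit vectors $u$. Fix $c_*=(c_0/32)^2$.

**Efron–Stein inequality [15].** If $Y$ is a symmetric function of i.i.d. $g_1,\dots,g_n$ and $Y_1$ does not depend on $g_1$, then
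$$
\operatorname{sd}(Y)\le\sqrt n\,\|Y-Y_1\|_2.\tag{A.2}
$$

**Rademacher bound [15].** Let $x_1,\dots,x_m$ be i.i.d. square-integrable vectors, $U$ a bounded set, and $\varsigma_i$ independent random signs. Symmetrization, contraction and bounded differences give, with probability at least $1-e^{-2t^2/m}$,
$$
\sup_{b\in U}\sum_i\big[\mathbb Ef(\langle x_i,b\rangle)-f(\langle x_i,b\rangle)\big]
\le2\,\mathbb E\sup_{b\in U}\sum_i\varsigma_i\langle x_i,b\rangle+t.\tag{A.3}
$$

## Appendix B. Results and proofs for linear regression

Let $G$ have $n\ge2$ i.i.d. rows satisfying (A.1). Fix a nonzero PSD trace-class $\Sigma$, a target $\theta\in\ell^2$ and $\lambda>0$. Put $X=G\Sigma^{1/2}$, $y=G\theta$ and
$$
R=(X^\top X+\lambda)^{-1},\quad M=\Sigma^{1/2}R\Sigma^{1/2},\quad Q=\lambda(XX^\top+\lambda)^{-1},\quad
\beta=RX^\top y,\quad r=\theta-\Sigma^{1/2}\beta.
$$
The rows of $G$ need not lie in $\ell^2$. We apply $G$ only to vectors in $\mathbb R\theta+\operatorname{range}\Sigma^{1/2}$, where it is determined by $(X,y)$.

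A dot denotes $\lambda\,\partial_\lambda$. The optimal value and its derivative are
$$
L=\min_b\big\{\|y-Xb\|^2+\lambda\|b\|^2\big\}=\langle y,Gr\rangle,\qquad N:=\dot L=\lambda\|\beta\|^2.
$$

A subscript $1$ means that the first row $g$ has been deleted. Put $S=g^\top M_1g$ and $t=\langle g,r_1\rangle$. The Sherman–Morrison formula gives $\omega:=Q_{11}=1/(1+S)$ and
$$
L=L_1+\omega t^2,\qquad r=r_1-\omega t\,M_1g,\qquad \langle g,r\rangle=\omega t,\qquad M=M_1-\omega(M_1g)(M_1g)^\top.\tag{B.1}
$$

In this appendix $\rho=1+\tau_n(\Sigma)/\lambda$. We write $a\lesssim b$ for $a\le C\rho^Cb$, and $Y\prec b$ if $\|Y\|_k\le C_k\rho^Cb$ for every $k$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied.

### B.1 A bound on the resolvent

**Lemma B.1.** *We have $\|M_1\|\prec1/n$ and $\operatorname{Tr}M_1\prec1$. The same holds for $M\preceq M_1$.*

*Proof.* Let $\kappa_0=\rho\lambda/(c_*n)$. Splitting the spectrum at index $c_*n$ gives $d(\kappa_0)\le2c_*n$. Apply (A.3) to the rows of $X_1$, with deviation $c_0n/8$ and
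$$
U=\{b:\ b^\top\Sigma b=1,\ \kappa_0\|b\|^2\le1\}.
$$
On $U$ we have $b^\top(\Sigma+\kappa_0)b\le2$. By Cauchy–Schwarz, the Rademacher term is therefore at most $2\sqrt{2n\,d(\kappa_0)}\le c_0n/8$.

So with probability at least $1-e^{-cn}$, every $b\in U$ satisfies $\sum_{i\ge2}|\langle x_i,b\rangle|\ge c_0n/4$, and hence $\|X_1b\|^2\ge c_*n$. If $b^\top\Sigma b=1$ and $b\notin U$, then $\rho\lambda\|b\|^2\ge c_*n$. On this event, $X_1^\top X_1+\rho\lambda\succeq c_*n\Sigma$. Adding $\rho\lambda=c_*n\kappa_0$ and inverting gives
$$
M_1\preceq\frac{2\rho}{c_*n}\,\Sigma(\Sigma+\kappa_0)^{-1},
$$
which implies both bounds. On the complement, use $\operatorname{Tr}M_1\le\operatorname{Tr}\Sigma/\lambda\le\rho e^{\sqrt n}$. ∎

### B.2 The optimal value and its derivative

Define the effective ridge by an expectation:
$$
\mu=\mathbb E\operatorname{Tr}Q=n\,\mathbb E\omega,\qquad \kappa=\lambda/\mu,\qquad h=\dot\kappa/\kappa=1-\dot\mu/\mu.
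$$
Evaluate (1) at $(\Sigma,\theta,\kappa)$. Jensen's inequality gives $\mu\ge n/(1+\mathbb E\operatorname{Tr}M_1)$. Since $\dot Q=Q-Q^2$, we have $h=\mathbb E\operatorname{Tr}Q^2/\mu\in[\mu/n,1]$. Thus
$$
n\lesssim\mu\le n,\qquad 1\lesssim h\le1,\qquad \delta\le d(\lambda/n)\lesssim n.\tag{B.2}
$$
The deterministic counterparts of $r,L,N$ are
$$
\bar r=\kappa(\Sigma+\kappa)^{-1}\theta,\qquad \bar L=\mu\langle\theta,\bar r\rangle=\mu q,\qquad \bar N=\dot{\bar L}=\dot\mu q+\mu hs.
$$
Since $\dot{\bar r}=h\kappa\Sigma(\Sigma+\kappa)^{-2}\theta$, the spectral theorem gives
$$
\|\dot{\bar r}\|^2\le\|\bar r\|^2\le q,\qquad \mu\|\dot{\bar r}\|^2\le\mu hs\le\bar N.\tag{B.3}
$$

**Lemma B.2.** *For every target $\theta$,*
$$
\|L-\bar L\|_2+\|N-\bar N\|_2\lesssim\sqrt n\,\|\bar r\|^2,\tag{B.4}
$$
$$
\|N-\bar N\|_2\lesssim q\sqrt{1+\delta}+\sqrt{q\bar N}.\tag{B.5}
$$

*Proof.* **Step 1: sizes of the residual and the derivatives.** Substituting $\theta=\bar r+\Sigma\bar r/\kappa$ into the definition of $r$ gives
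$$
r=\bar r-\Sigma^{1/2}R^{1/2}z,\qquad z=R^{1/2}\big(X^\top G\bar r-\mu\Sigma^{1/2}\bar r\big).
$$
We have $\|XR^{1/2}\|\le1$, $\|\Sigma^{1/2}R^{1/2}\|^2=\|M\|\prec1/n$ and $G\bar r\prec\sqrt n\|\bar r\|$. Hence $z\prec\sqrt n\|\bar r\|$, so $r\prec\|\bar r\|$ and $Gr\prec\sqrt n\|\bar r\|$.

From $\dot r=\lambda\Sigma^{1/2}R\beta$ and the normal equation $\lambda\beta=X^\top Gr$,
$$
\|\dot r\|^2\le\|M\|\,N,\qquad \|\dot r\|^2\le\|M\|\,\|Gr\|^2\prec\|\bar r\|^2.\tag{B.6}
$$

Next, $-\dot M=\lambda\Sigma^{1/2}R^2\Sigma^{1/2}$ lies between $0$ and $M$. For the target $\Sigma^{1/2}u$ we have $r=\lambda\Sigma^{1/2}Ru$ and $\|\bar r\|^2=\kappa s_u$, where a subscript $u$ means that (1) is evaluated with the vector $u$. Summing $\|r\|^2\prec\|\bar r\|^2$ over an orthonormal basis of vectors $u$ gives
$$
\operatorname{Tr}(-\dot M)\prec\kappa\delta/\lambda\lesssim\delta/n.
$$
This whole step also applies with the first row deleted, keeping the same $\mu$ and $\bar r$.

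**Step 2: the weight $\omega$ concentrates.** Use $\|B\|_F^2\le\|B\|\operatorname{Tr}B$ for PSD $B$, together with $\dot\omega=-\omega^2\dot S$. Step 1 and (A.1) give
$$
\|M_1\|_F\prec n^{-1/2},\qquad \|\dot M_1\|_F\prec\sqrt\delta/n,\qquad |\dot\omega|\le|\dot S|\prec\delta/n.
$$
Let $\Delta=\operatorname{Tr}M_1-\operatorname{Tr}M=\omega\|M_1g\|^2$. Then $\Delta\prec1/n$ and, since $\delta\lesssim n$, also $\dot\Delta\prec\sqrt\delta/n^{3/2}$. Write
$$
S=(S-\operatorname{Tr}M_1)+\Delta+\operatorname{Tr}M.
$$
Apply (A.1) to the first term and (A.2) to the last, and do the same after differentiating. This gives $\operatorname{sd}(S)\lesssim n^{-1/2}$ and $\operatorname{sd}(\dot S)\lesssim\sqrt\delta/n$. Therefore
$$
\operatorname{sd}(\omega)\le\operatorname{sd}(S)\lesssim n^{-1/2},\qquad
\operatorname{sd}(\dot\omega)\le\operatorname{sd}(\dot S)+2|\mathbb E\dot S|\operatorname{sd}(S)\lesssim\sqrt\delta/n.\tag{B.7}
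$$

**Step 3: fluctuations.** Put $v=\|\dot{\bar r}\|+\|\dot r_1\|_3$. We have $t\prec\|\bar r\|$ and $\|\dot t\|_3\le Cv$. By (B.1),
$$
L-L_1=\omega t^2,\qquad N-N_1=\dot\omega t^2+2\omega t\dot t.
$$
Hölder's inequality and (A.2) give
$$
\operatorname{sd}(L)\lesssim\sqrt n\|\bar r\|^2,\qquad
\operatorname{sd}(N)\lesssim\sqrt\delta\,\|\bar r\|^2+\sqrt n\|\bar r\|\,v.
$$

**Step 4: means.** Insert $\theta=\bar r+\Sigma\bar r/\kappa$ into $L=\langle G\theta,Gr\rangle$ and use the normal equation. This gives the exact identity
$$
L-\bar L=\langle G\bar r,Gr\rangle-\mu\langle\bar r,r\rangle.
$$
Let $\bar t=\langle g,\bar r\rangle$, so that $\mathbb E[\bar tt]=\mathbb E\langle\bar r,r_1\rangle$. By exchangeability, (B.1) and $\mu=n\mathbb E\omega$,
$$
\mathbb EL-\bar L=n\operatorname{Cov}(\omega,\bar tt)+\mu\,\mathbb E\big[\omega\,t\,\langle g,M_1\bar r\rangle\big].\tag{B.8}
$$
This holds for every $\lambda$. We may differentiate under the expectations, since the moment bounds above are locally uniform in $\lambda$.

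The four factors in the last term are $\prec n$, $1$, $\|\bar r\|$ and $\|\bar r\|/n$ respectively, and so are their derivatives. That term and its derivative are thus $\lesssim\|\bar r\|^2$. The covariance has derivative
$$
\operatorname{Cov}(\dot\omega,\bar tt)+\operatorname{Cov}(\omega,\dot{\bar t}\,t+\bar t\,\dot t).
$$
Bound each covariance by Cauchy–Schwarz and (B.7). Together with Step 3, this yields $\|L-\bar L\|_2\lesssim\sqrt n\|\bar r\|^2$ and
$$
E:=\|N-\bar N\|_2\lesssim\sqrt{1+\delta}\,\|\bar r\|^2+\sqrt n\|\bar r\|\,v.
$$

By (B.3) and the second bound in (B.6), $v\lesssim\|\bar r\|$. This proves (B.4). Using the first bound in (B.6) instead, with Hölder's inequality and $N-N_1\prec\|\bar r\|^2$, we get
$$
nv^2\lesssim\bar N+\|N_1\|_2\lesssim\bar N+E+q.
$$
Hence $E\lesssim q\sqrt{1+\delta}+\sqrt{q\bar N}+\sqrt{qE}$. Absorbing the last term proves (B.5). ∎

### B.3 Deterministic equivalence for one layer

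Let $\hat d,\hat\delta,\hat q,\hat s$ be the quantities (1) at $(X^\top X,\theta,\lambda)$, with $\theta\neq0$. For $\kappa_*>0$, a star denotes evaluation at $(\Sigma,\theta,\kappa_*)$, and
$$
\mu_*=\frac\lambda{\kappa_*},\qquad h_*=\frac{\mu_*}{\mu_*+\delta_*},\qquad
N_*=h_*(\delta_*q_*+\mu_*s_*),\qquad \zeta_*=\frac{q_*}{\delta_*q_*+ns_*}.
$$
We allow $\kappa_*$ to solve the self-consistent equation only approximately, so that the result can be applied to successive layers.

**Proposition B.3.** *There is $C_0=C_0(C_*)$ with the following property. Suppose that*
$$
|n-\mu_*-d_*|\le\eta\,\delta_*,\qquad \epsilon:=\eta+C_0\rho^{C_0}n^{-1/2}\le\tfrac14.
$$
*Then $1/h_*\lesssim1$ and*
$$
\begin{gathered}
\|\hat d-d_*\|_2\le C\epsilon\,\delta_*,\qquad \|\hat\delta-h_*\delta_*\|_2\le C\epsilon\,h_*\delta_*,\\
\|\hat q-q_*\|_2\le C\epsilon\,q_*,\qquad \|\hat s-h_*s_*\|_2\le C\epsilon\,h_*s_*,\\
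\|N/N_*-1\|_2\le C\epsilon+C\rho^C\big(\sqrt{\zeta_*}+\zeta_*\big).
\end{gathered}
$$

*Proof.* For the target $\Sigma^{1/2}u$,
$$
L=\lambda(\|u\|^2-\hat q_u),\qquad \bar L=\lambda(\|u\|^2-q_u),\qquad \|\bar r\|^2=\lambda s_u/\mu.
$$
So $(\bar L-L)/\lambda=\hat q_u-q_u$, whose derivative is $\hat s_u-hs_u$. For $C_0$ large enough, (B.2) and (B.4) give
$$
\|\hat q_u-q_u\|_2+\|\hat s_u-hs_u\|_2\le\epsilon hs_u.\tag{B.9}
$$
Summing over an orthonormal basis gives
$$
\|\hat d-d\|_2+\|\hat\delta-h\delta\|_2\le\epsilon h\delta.\tag{B.10}
$$
Now $\mathbb E\hat d=n-\mu$ and $\mathbb E\hat\delta=\dot\mu=\mu(1-h)$. Taking expectations in (B.10) therefore yields
$$
|n-\mu-d|\le\epsilon\delta,\qquad |\dot\mu-h\delta|\le\epsilon h\delta,\qquad \Big|h-\frac{\mu}{\mu+\delta}\Big|\le\epsilon h.\tag{B.11}
$$
In particular, $\bar N$ equals $h(\delta q+\mu s)$ up to relative error $\epsilon$, so $\delta q+ns\lesssim\bar N$. Then (B.5) gives
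$$
\|N/\bar N-1\|_2\lesssim\sqrt\zeta+\zeta,\qquad \zeta=q/(\delta q+ns).\tag{B.12}
$$

It remains to replace $\kappa$ by $\kappa_*$. By the spectral theorem, multiplying the argument by $e^x$ changes each of $\delta,q,s$ by a factor of at most $e^{|x|}$. The function $\Phi(a)=\lambda/a+d(a)$ satisfies $-a\Phi'(a)\ge\delta(a)$. With $x=|\log(\kappa/\kappa_*)|$, integration gives
$$
(1-e^{-x})\max(\delta,\delta_*)\le|\Phi(\kappa)-\Phi(\kappa_*)|\le2\epsilon\max(\delta,\delta_*),
$$
where the upper bound uses (B.11) and the hypothesis. Thus $e^x\le1+4\epsilon$.

It follows that $\mu,\delta,q,s,h$ are within a factor $1+C\epsilon$ of their starred versions, and that $|d-d_*|\le C\epsilon\delta_*$. Substitute these into (B.10), (B.12), and (B.9) with $u=\theta$, using $s\le q$. ∎

## Appendix C. Proofs for random feature ridge regression

*Proof of Theorem 3.1.* We prove (b) first. By (2), $\nu_2\ge\nu_1\ge\lambda/n$.

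**Step 1: deterministic equivalent over $F$.** Apply Proposition B.3 with design $F=D\Lambda^{1/2}$, sample size $p$, ridge $p\nu_1$ and $\kappa_*=\nu_2$. By (2) we may take $\eta=0$. The parameter $1+\tau_p(\Lambda)/(p\nu_1)$ is at most $\rho$.

By scale invariance, the hatted quantities are those of (1) at $(\hat\Sigma,\theta_*,\nu_1)$, where $\hat\Sigma=F^\top F/p$. We obtain $1/h_2=O(\rho^C)$ and
$$
\Big|\frac{\hat\delta}{h_2\delta}-1\Big|+\Big|\frac{\hat q}{q}-1\Big|+\Big|\frac{\hat s}{h_2s}-1\Big|+\frac{|\hat d-d|}{\hat\delta}
=O_{\mathbb P}\big(\rho^Cp^{-1/2}\big).\tag{C.1}
$$

**Step 2: deterministic equivalent over $G$.** Condition on $F$. Apply Proposition B.3 with $\Sigma=\hat\Sigma$, ridge $\lambda$ and $\kappa_*=\nu_1$. Since $n-\mu_1=d$, we may take $\eta=|\hat d-d|/\hat\delta$.

The $j$ largest eigenvalues of $\hat\Sigma$ sum to at least its first $j$ diagonal entries, so $\mathbb E\tau_n(\hat\Sigma)\le\tau_n(\Lambda)$. The parameter of this layer is therefore $O_{\mathbb P}(1+\tau_n(\Lambda)/\lambda)$, and the proposition applies with probability tending to one.

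Here $XX^\top=ZZ^\top$, so the outputs $\hat\delta$ and $N$ of the proposition equal $\lambda\mathcal V/\sigma^2$ and $\lambda\mathcal B$. In the notation of Step 1, their equivalents are
$$
\frac{\mu_1}{\mu_1+\hat\delta}\,\hat\delta
\qquad\text{and}\qquad
\frac{\mu_1}{\mu_1+\hat\delta}\,\big(\hat\delta\hat q+\mu_1\hat s\big),
$$
and $\zeta_*\sim\zeta/h_2$. All terms are positive, so (C.1) can be substituted. This gives the expressions in (3) with the errors stated in (b), for $C_1$ large enough.

**Step 3: identification of the formulas.** From (2),
$$
p-d_2=\mu_2+\delta,\qquad \nu_2\chi=1-h_2,\qquad p\lambda=\mu_1\mu_2\nu_2,\qquad
n\Upsilon=\frac{d^2-\mu_2^2}{p}+\frac{\mu_2^2}{\mu_2+\delta}=d-h_2\delta.
$$
Hence $n(1-\Upsilon)=\mu_1/h_1$ and $\lambda\mathsf V/\sigma^2=h_1\mu_2(1-h_2)=h_1h_2\delta$. Since $\nu_2^2\langle\theta_*,(\Lambda+\nu_2)^{-2}\theta_*\rangle=q-s$ and $\mu_1-h_1h_2\delta=h_1\mu_1$,
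$$
\lambda\mathsf B=\mu_1h_2s+h_1h_2\delta\,(q-h_2s)=h_1h_2(\delta q+\mu_1s).
$$
This proves (3) and completes (b).

**Step 4: fixed models.** If $\nu_2\ge2\operatorname{Tr}\Lambda/\min(n,p)$, then $d\le\min(n,p)/2$, so $\nu_2=p\lambda/(\mu_1\mu_2)\le4\lambda/n$. In all cases,
$$
\frac\lambda n\le\nu_2\le\max\Big\{\frac{4\lambda}n,\ \frac{2\operatorname{Tr}\Lambda}{\min(n,p)}\Big\}.\tag{C.2}
$$
For a fixed model, $\nu_2\to0$. As all $\xi_k$ are nonzero, $q\to0$ by dominated convergence. Also $\mu_2+\delta\le p$ gives $h_2\ge\nu_1/\nu_2$, so eventually
$$
nh_2s\ge\lambda\langle\theta_*,\Lambda(\Lambda+1)^{-2}\theta_*\rangle>0.
$$
Thus $\zeta\le\zeta/h_2\to0$, however $n$ and $p$ grow. If $n=O(p)$, then $\rho=O(1)$, and (a) follows from (b). ∎

## Appendix D. Proofs on the asymptotic regime

### D.1 Proof of Proposition 4.1

For a fixed model, the data layer has a bounded parameter and $\zeta/h_2\to0$, by Steps 2 and 4 above. It therefore suffices to show that the left side of (C.1) is $o_{\mathbb P}(1)$.

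The doubling condition gives a polynomial lower bound on $T(p)$, and hence $\tau_p(\Lambda)=O(T(p))$. Put $t=p\nu_1$ and $t_0=T(p)/\log p$. If $t\ge t_0$, the feature layer has parameter $O(\log p)$ and Step 1 applies unchanged. Passing to subsequences, assume $t<t_0$.

**The smallest eigenvalue of $FF^\top$ dominates $t_0$.** We use the decoupling argument of [16, Section 5.5]. We also use that a matrix with at most $p$ rows and columns, whose rows are independent, isotropic and uniformly sub-Gaussian, has expected norm $O(\sqrt p)$ [16, Theorem 5.39]. Assumption 1 with rank-one $B$ supplies the sub-Gaussian bound.

Fix an even integer $A$. Let $\Lambda_>$ be the part of $\Lambda$ beyond index $Ap$, and put $T_A=T(Ap)$ and $W=D\Lambda_>D^\top\preceq FF^\top$. Doubling gives $p\|\Lambda_>\|\le2KT_A/A$.

The off-diagonal part of $W$ is four times the average of the blocks $D_I\Lambda_>D_{I^c}^\top$ over all $I\subseteq[p]$. Condition on $D_{I^c}$ and restrict $D_I$ to the range of $\Lambda_>D_{I^c}^\top$. This shows that each block has expected norm at most $C(p\|\Lambda_>\|\,\mathbb E\|W\|)^{1/2}$. For the diagonal, (A.1) gives $\mathbb E\max_j|W_{jj}-T_A|\le C(p\|\Lambda_>\|T_A)^{1/2}$.

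So $E=\mathbb E\|W-T_AI\|$ satisfies $E\le C\sqrt{KT_A(T_A+E)/A}$, whence $E=O(T_A/\sqrt A)$. By Markov's inequality, $FF^\top\succeq T_A/2$ with probability $1-O(A^{-1/2})$. Since $T_A/t_0\to\infty$ for every fixed $A$, we conclude that $\lambda_{\min}(FF^\top)/t_0\to\infty$ in probability.

**Transfer from $t_0$ to $t$.** Since $d<p$, we have $\xi_{2p}^2<\nu_2$. Hence $\delta\ge T(2p)/(4\nu_2)$ and $t_0/\nu_2=o(\delta)$. Proposition B.3 therefore applies to $F$ with ridge $t_0$, $\kappa_*=\nu_2$ and $\eta=o(1)$. Writing the ridge as an argument, it gives
$$
\hat\delta(t_0)\sim h_*\delta,\qquad \hat s(t_0)\sim h_*s,\qquad \hat q(t_0)\sim q,\qquad h_*\sim\frac{t_0}{\nu_2\delta}\to0.
$$
Also $h_2\sim(t/t_0)h_*$. The eigenvalue bound and the spectral theorem now give
$$
\hat\delta(t)\sim\frac t{t_0}\hat\delta(t_0)\sim h_2\delta,\qquad
\hat s(t)\sim\frac t{t_0}\hat s(t_0)\sim h_2s,\qquad
p-\hat d(t)\sim\hat\delta(t)\sim\frac t{\nu_2}=p-d.
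$$
With probability tending to one, they also give $0\le\hat q(t_0)-\hat q(t)\le2\hat s(t_0)=o_{\mathbb P}(q)$. These are the four required estimates. ∎

### D.2 Proof of Proposition 4.2

(a) For fixed $p$, the law of large numbers gives $n\mathcal V/(\sigma^2p)\to\operatorname{Tr}(FF^\top)^{-1}$ almost surely. Choose $n=n(p)$ so large that the ratio of the two sides tends to one in probability as $p\to\infty$. It suffices to show that $Y_p=2^{-p}\operatorname{Tr}(FF^\top)^{-1}$ has no deterministic equivalent.

Keeping only the first $p$ columns of $D$ gives $Y_p\le\sum_{k\le p}2^{k-p}a_k^{-2}$. Here $a_k$ is the distance from column $k$ to the span of the other $p-1$, and it has the law of $|N(0,1)|$. Thus $\sup_p\mathbb EY_p^{1/4}<\infty$, and any deterministic equivalent of $Y_p$ would be bounded.

Testing $FF^\top$ on a unit vector orthogonal to the first $p-1$ columns gives
$$
Y_p\ge\Big(\sum_{j\ge0}2^{-j}z_j^2\Big)^{-1},
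$$
with independent standard Gaussians $z_j$. The law of the right side is unbounded and does not depend on $p$. This rules out a bounded equivalent.

(b) Take $n=p$, $\Lambda=\operatorname{diag}(1,\xi^2)$ and $\theta_*=(0,1)$. At $\xi=0$, the matrix $ZZ^\top$ has rank one and is independent of $G\theta_*$, so $\sigma^2\mathcal B/\mathcal V$ has the law of $N(0,1)^2$. By continuity, this is also the limiting law if $\xi=\xi(n)>0$ tends to zero fast enough. Since $\mathcal V\sim\mathsf V$ by Theorem 3.1(b), $\mathcal B$ has no deterministic equivalent. ∎
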